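# How Many Recurrent Neurons Does Approximation in Probability Require?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hammer showed that recurrent networks approximate every measurable function on sequences in $\mathbb R^m$ in probability. We determine how large the recursive part of such a network has to be.

With $l$ context neurons and $D$ hidden layers, $O(\epsilon^{-1/(D\lceil l/m\rceil)})$ neurons suffice for accuracy $\epsilon$ on Lipschitz functions. If the architecture is free, $O(m\log(1/\epsilon))$ neurons suffice. These bounds do not depend on the input length, the confidence, or the distribution, and they extend to measurable functions.

For piecewise linear activations both bounds are optimal up to constant factors, with arbitrary real weights and an arbitrary readout. For the standard sigmoidal activation the first bound is optimal up to logarithmic factors when the weights and the precision of the readout are polynomial in $1/\epsilon$. The lower bounds hold already for a quadratic polynomial under the uniform distribution.

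**Keywords:** Recurrent neural networks, approximation in probability, encoding dimension, lower bounds

## 1 Introduction

Approximation by recurrent networks has been studied in several settings.

A network may receive one input and then run for as long as necessary. Networks of fixed size can simulate Turing machines in this way [10], and they can converge to any continuous function on an interval [1]. Accuracy is then paid for with time.

A network may also be asked to transform sequences of a fixed length. Classical results concern dynamical systems [12]. For stacks of recurrent layers, Song et al. [11] prove universality at bounded width and unbounded depth. Jiao, Wang, and Yan [7] obtain nearly optimal rates for Hölder functions. Their rates concern the entire network, and the exponent deteriorates with the input length.

Finally, a network may encode a sequence of arbitrary length, one entry per step, and pass the code to a feedforward part. The main theorem of Hammer [4](Theorem 3) states that every measurable function can be approximated in probability in this way, using one context neuron. It bounds the number of neurons only for finite data. Its construction divides each of the $m$ input coordinates into $q$ intervals and uses about $2mq$ neurons in the recursive part. Hammer asks for bounds which apply to an entire function and take its smoothness into account.

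We answer this question for the recursive part. With $l$ context neurons and $D$ hidden layers, the order $q$ improves to
$$q^{1/(D\lceil l/m\rceil)},$$
and this exponent is exact. Thus context neurons help only in groups of $m$, and their effect multiplies with that of depth.

The construction combines the symbolic memory of [4] with digit extraction [3]. The closest use of digit extraction is by Schmidt-Hieber [9], who encodes a vector in one real number with a feedforward network of logarithmic depth. Our construction for $l=1$ is essentially a combination of these ideas. The new points are the distribution of the extraction over several time steps and, above all, the matching lower bounds. We count linear pieces as in [2, 13], but this alone misses the exponent when $m$ divides $l$. The additional argument shows that a network which remembers a long past effectively loses one dimension of its context.

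Section 2 fixes the notation, and Section 3 proves the upper bounds. Sections 4 and 5 prove their optimality for piecewise linear and for sigmoidal networks.

## 2 Definition

We write $|\cdot|$ for the maximum norm and $\operatorname{vol}$ for Lebesgue measure. A sequence of length $t$ in $(\mathbb R^m)^*$ is identified with a vector in $\mathbb R^{mt}$.

An activation function $\sigma$ is *squashing* if it is monotone with limits $0$ at $-\infty$ and $1$ at $+\infty$. It has a *local linearity* if it is continuously differentiable near some $x_0$ with $\sigma'(x_0)\ne0$. We call $\sigma$ **admissible** if it has both properties, or if it is the rectifier $\max\{0,x\}$. The standard example is $\operatorname{sgd}(x)=(1+e^{-x})^{-1}$. For admissible $\sigma$, networks with one hidden layer and linear outputs approximate every continuous function uniformly on compact sets [5, 6].

**Definition 1** *For $g:\mathbb R^{m+l}\to\mathbb R^l$ and $y\in\mathbb R^l$ put $\tilde g_y([\,])=y$ and*
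$$\tilde g_y([x_1,\dots,x_t])=g(x_t,\tilde g_y([x_1,\dots,x_{t-1}])).$$
*A **recurrent network** computes $h\circ\tilde g_y$, where the recursive part $g$ and the feedforward part $h:\mathbb R^l\to\mathbb R^n$ are feedforward networks. It has **type** $(l,D)$ if $g$ has $D\ge1$ hidden layers and the encoding dimension is $l$.*

Throughout, $N$ denotes the number of hidden neurons of $g$, and
$$a=\lceil l/m\rceil,\qquad k=am.$$
Hence $k-m<l\le k$. Given a probability measure $P$, the network approximates $f$ with accuracy $\epsilon$ and confidence $\delta\in(0,1)$ if $P(|h\circ\tilde g_y-f|>\epsilon)<\delta$.

**Definition 2** *A function $f:(\mathbb R^m)^*\to\mathbb R^n$ has **resolution** $q\in\mathbb N$ for $(P,\epsilon,\delta)$ if there are $T\ge1$, a compact interval $I$ of length $|I|>0$, and a measurable set $X\subset(I^m)^{\le T}$ with $P(X)>1-\delta$ such that $|f(x)-f(x')|\le\epsilon/2$ whenever $x,x'\in X$ have equal length and $|x-x'|\le|I|/q$.*

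Every measurable $f$ has a finite resolution, because by Lusin's theorem it is uniformly continuous on a compact set of probability greater than $1-\delta$. Suppose that the entries lie in $[0,1]^m$ and that $|f(x)-f(x')|\le L|x-x'|^\alpha$ for sequences of equal length. Then $q=\lceil(2L/\epsilon)^{1/\alpha}\rceil$ works for all $P$ and $\delta$.

## 3 Approximation in probability

The following theorem is a quantitative version of [4](Theorem 3) for every type of network. The architecture considered there is the case $l=D=1$.

**Theorem 3** *Let $\sigma$ be admissible, let $l,D\ge1$, and let the measurable function $f$ have resolution $q$ for $(P,\epsilon,\delta)$. Then $f$ is approximated with accuracy $\epsilon$ and confidence $\delta$ by a recurrent network of type $(l,D)$ with activation $\sigma$ and*
$$N\le 2amD\,\big\lceil(2q)^{1/(aD)}\big\rceil .$$
*The feedforward part has one hidden layer and linear outputs.*

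**Proof:** An entry need not be discretized at the moment it arrives. We process it for $a$ time steps and move one digit into a memory neuron in each hidden layer.

*Choice of a grid.* Put $b=\lceil(2q)^{1/(aD)}\rceil$ and $Q=b^{aD}\ge2q$. Replace every input coefficient $x$ by
$$v=\frac{x-\min I}{2|I|}+\beta,\qquad 0<\beta<\tfrac12 .$$
For uniformly random $\beta$, the probability that $v$ lies within $\gamma$ of $Q^{-1}\mathbb Z$ is at most $4\gamma Q$. Take $\gamma=(P(X)-1+\delta)/(8mTQ)$. Let $X'$ consist of the sequences in $X$ all of whose coefficients $v$ have distance at least $\gamma$ from $Q^{-1}\mathbb Z$. For some $\beta$ we have $P(X')>1-\delta$.

Divide $X'$ into finitely many *cells*, according to the length and the numbers $\lfloor Qv\rfloor$. On each cell $f$ varies by at most $\epsilon/2$.

*An ideal network.* We first use identity neurons and perceptrons $H=1_{[0,\infty)}$. There are $k$ registers $v_1,\dots,v_k$, arranged in $a$ groups of size $m$, and a memory $\mu$. With $B=b^k+1$, one *stage* computes
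$$e_i=\sum_{j=1}^{b-1}H(bv_i-j),\qquad v_i\leftarrow bv_i-e_i,\qquad \mu\leftarrow\frac1B\Big(\mu+1+\sum_{i=1}^k b^{i-1}e_i\Big).$$
The new contents are affine functions of one hidden layer with $k(b-1)$ perceptrons and $k+1$ identity neurons.

The map $g$ loads the current entry into group 1, and loads groups $2,\dots,a$ and $\mu$ from the context. It then performs $D$ stages. It outputs $\mu$ and groups $1,\dots,a-1$, which become groups $2,\dots,a$ in the next step. This takes $k-m+1\le l$ context neurons, and any others are kept constant. Initially $\mu=0$ and all stored registers equal $1/(2Q)$.

Each coefficient passes through at most $aD$ stages. Hence on $X'$ every perceptron receives an input of absolute value at least $\gamma$.

The base $B$ expansion of $\mu$ has one nonzero digit per stage. It therefore determines the length of the sequence and all digits extracted so far. Consider two sequences from different cells. If their final memories differ, they differ by at least $B^{-DT}$. Otherwise, two corresponding coefficients lie in different grid intervals although their extracted digits agree. These coefficients are still stored, and their registers differ by at least $2\gamma$. So different cells have final contexts at distance at least $\Delta=\min\{B^{-DT},2\gamma\}$.

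*Passage to $\sigma$.* Replace $H(v)$ by $\sigma(\lambda v)$, or by $\sigma(\lambda v+1)-\sigma(\lambda v)$ for the rectifier. As in [4], replace the identity by
$$\frac{\sigma(x_0+\nu v)-\sigma(x_0)}{\nu\,\sigma'(x_0)}.$$
Let $\lambda\to\infty$ and $\nu\to0$. All values are bounded and the perceptrons have margin $\gamma$. By induction over the finitely many layers, the computation converges uniformly on $X'$. Choose $\lambda$ and $\nu$ such that the final error is at most $\Delta/4$.

The affine maps outside $\sigma$ are absorbed into subsequent weights. For the output neurons this amounts to an invertible affine change of the context, which we also apply to $y$. Each hidden layer has at most $2k(b-1)+k+1\le2kb$ neurons.

The final contexts of different cells now have disjoint compact closures. Choose a continuous $h_0$ which equals, on each of these sets, one value of $f$ on the corresponding cell. Let $h$ approximate $h_0$ within $\epsilon/4$ on a cube containing these sets. Then the error on $X'$ is less than $\epsilon$. $\square$

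**Corollary 4** *In Theorem 3 the recursive part can be chosen in either of the following forms:*

1. *encoding dimension $1$ and at most $4m\lceil\log_2 2q\rceil$ hidden neurons;*
2. *no hidden layer and at most $4m\lceil\log_2 2q\rceil$ computation neurons in total.*

**Proof:** For the first form take $l=1$ and $D=\lceil\log_22q\rceil$, so that $b=2$.

For the second take $D=1$ and $a=\lceil\log_22q\rceil$, and keep the output neurons of the construction linear. The context is then an affine function of the hidden layer, so we can use the hidden layer itself as the context. The affine function is onto the stored registers and the memory, because each has its own identity neuron. Hence a suitable initial context exists. $\square$

For exact interpolation, the hidden layer of $g$ in [4](Theorem 3) can be omitted by an elementary argument. Choose an affine function $\varphi$ with distinct nonzero values on the finitely many entries. The recursion $z\leftarrow\lambda z+\varphi(x)$, started at $0$, assigns different polynomials in $\lambda$ to different sequences. It is therefore injective on the data for all but finitely many $\lambda$. It remains injective when simulated closely enough by one neuron with a local linearity.

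## 4 Optimality for piecewise linear activations

For sequences $x,r\in([0,1]^m)^T$, define a function on their concatenation by
$$f_T([x,r])=\sum_{t=1}^T\langle x_t,r_t\rangle .$$
A network **solves the task $(T,\epsilon)$** if it approximates $f_T$ with accuracy $\epsilon$ and confidence $1/6$ under the uniform distribution. The function $f_T$ has resolution $\lceil4mT/\epsilon\rceil$. For fixed $m$, $l$, $D$, and $T$, Theorem 3 therefore solves the task with $N=O(\epsilon^{-1/(aD)})$.

In all lower bounds, $h$ may be any measurable function and connections in $g$ may skip layers. We write $Z=\tilde g_y$ and
$$s=18\epsilon .$$
As in [4](Theorem 7), the end of the sequence serves as a question about its beginning.

**Lemma 5** *If a network solves the task $(T,\epsilon)$, there is a compact set $G\subset[0,1]^{mT}$ with $\operatorname{vol}G\ge1/2$ and the following property. If $x,x'\in G$ and the outputs on $[x,r]$ and $[x',r]$ differ by at most $\epsilon$ for every $r$, then $|x-x'|\le s$. In particular this holds if $Z(x)=Z(x')$.*

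**Proof:** Consider those $x$ for which the error exceeds $\epsilon$ on a set of $r$ of volume at most $1/3$. By Markov's inequality they have volume greater than $1/2$. Let $G$ be a compact subset of volume at least $1/2$.

For $x,x'$ as in the statement, $|\langle x-x',r\rangle|\le3\epsilon$ holds on a set of $r$ of volume at least $1/3$. Integration along a coordinate in which $x-x'$ is largest shows that this set has volume at most $6\epsilon/|x-x'|$. $\square$

In the rest of this section, every activation in $g$ is piecewise affine with at most $p\ge1$ breakpoints. It may be discontinuous and may vary from neuron to neuron. This covers perceptrons, rectifiers, and the semilinear function $\min\{1,\max\{0,x\}\}$, the last two of which are admissible.

The *pattern* of a computation records, for every neuron and time step, whether the weighted sum is below, at, or above each breakpoint. By induction over the layers, the pairs of initial context and input with a given pattern form a convex set. On this set all neurons compute affine functions.

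**Theorem 6** *Let $T\ge4a+1$. Every piecewise linear network of type $(l,D)$ which solves the task $(T,\epsilon)$ satisfies*
$$N\ge c\,\epsilon^{-1/(aD)},$$
*where $c>0$ depends only on $m,l,D$, and $p$.*

**Proof:** We find $k+1>l$ directions in which a typical input can move a distance of order $N^{-aD}$ without changing its pattern. Some combination of them leaves the context unchanged, which Lemma 5 permits only if the distance is $O(\epsilon)$. The last $a$ entries supply $k$ directions. The remaining direction exists because the network has to remember the earlier entries.

An arrangement of $j$ hyperplanes in $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom ji\le(2j+1)^d$ faces. Apply this layer by layer. On a $d$-dimensional affine space of contexts and inputs, a computation of $a$ steps then has at most $M^d$ patterns, where
$$M=(2pN+1)^{aD}(2pl+1)^a .$$
It suffices to show $M\ge1/(512k^3s)$ for $s\le1/8$. We may assume $M\le1/s$.

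Write $x=(\xi,u,w)$, where $u,w\in[0,1]^k$ consist of $a$ entries each and $\xi$ consists of the first $T-2a$ entries. Put $\rho=1/(32kM)$. Call a block $u$ *deep* for a given context if all points $u\pm\rho e_i$ lie in the cube and have the same pattern as $u$. Here the $e_i$ are the unit vectors. By convexity, all $u+v$ with $\|v\|_1\le\rho$ then have this pattern.

Each line parallel to an axis splits into at most $M$ intervals of constant pattern. So the blocks which are not deep have volume at most $2kM\rho=1/16$. After removing volume $1/8$ from $G$, we may assume that $u$ is deep for $Z(\xi)$ and that $w$ is deep for $z=Z(\xi,u)$.

Let $L$ be the linear part of $u\mapsto Z(\xi,u)$ for the pattern of $u$. Let $R\subset\mathbb R^l$ be the convex set of contexts from which $w$ produces the same pattern as it does from $z$. Call $x$ *free* if $z+Lv\in R$ for some $v$ with $\|v\|_1=\rho$.

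*Most points are free.* If $x$ is not free, then $L$ is injective, so $k=l$. Moreover, convexity gives $R\subset z+L\{v:\|v\|_1\le\rho\}$. Hence $\operatorname{vol}R\le|\det L|$.

Fix $w$ and put $E_\xi=\{Z(\xi,u):(\xi,u,w)\in G\}$. By Lemma 5, the $\xi$ for which $E_\xi$ contains a given point form a set of diameter at most $s$. Since $m(T-2a)\ge2l+1$, it follows that
$$\int\operatorname{vol}(E_\xi\cap R)\,d\xi\le s^{2l+1}\operatorname{vol}R .$$
For given $\xi$, $R$, and pattern of $u$, the blocks $u$ which yield points that are not free have volume at most $\operatorname{vol}(E_\xi\cap R)/|\det L|$. This is zero if $\operatorname{vol}R=0$, and at most $\operatorname{vol}(E_\xi\cap R)/\operatorname{vol}R$ otherwise. Only sets $R$ of finite volume occur here.

There are at most $M^l$ sets $R$ for the fixed $w$, and at most $M^l$ patterns of $u$ for each $\xi$. Summing and integrating, we see that the points which are not free have volume at most $M^{2l}s^{2l+1}\le1/8$. Thus the free points have volume at least $1/4$.

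*Free points lie on long level sets.* Fix $\xi$, and let $\Omega\subset[0,1]^{2k}$ be the convex set of pairs $(u,w)$ with one given pattern. If $(\xi,u,w)$ is free and $(u,w)\in\Omega$, then $\Omega$ contains $(u+v,w)$ and all $(u,w+v')$ with $\|v'\|_1\le\rho$.

Since $k+1>l$, the linear part of $Z$ on $\Omega$ annihilates a nonzero vector $(\alpha v,v')$. Normalize it so that $\alpha\ge0$ and $\alpha+\|v'\|_1/\rho=1$. Then $(u+\alpha v,w+v')\in\Omega$. So some coordinate varies by at least $\rho/(2k)$ on the level set of $Z$ in $\Omega$ through $(u,w)$.

Suppose a coordinate has a range of length $t$ on a convex body of dimension $j$. Then a slab of width $s$ in this coordinate contains at most the fraction $js/t$ of the body, as one sees from the two cones over a largest section. Our level set is convex, and it meets $G$ in a set of diameter at most $s$. Hence $G$ occupies at most the fraction $4k^2s/\rho$ of it. By Fubini's theorem,
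$$\tfrac14\le4k^2s/\rho=128k^3Ms .\qquad\square$$

Since $f_T$ is a polynomial, no smoothness assumption beyond Lipschitz continuity improves the exponent. The logarithm in Corollary 4 cannot be improved either.

**Theorem 7** *Let $\epsilon\le1/(72mT)$. If a piecewise linear network of any architecture solves the task $(T,\epsilon)$, its recursive part has at least*
$$c_p\,m\min\{T,\log(1/\epsilon)\}$$
*computation neurons, where $c_p>0$ depends only on $p$. For every admissible activation, an absolute constant times $m\min\{T,\log(1/\epsilon)\}$ neurons suffice.*

**Proof:** The upper bound follows from Corollary 4 and from the encoding which stores all entries side by side [4](Theorem 7).

For the lower bound, let $S\ge l$ be the number of computation neurons and put $d=mT$. Then $s\le1/(4d)$. The first $T$ steps have at most $(2p+1)^{ST}$ patterns. On the set $\Omega$ of inputs with a given pattern, $Z$ is affine of some rank $j\le S$.

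Choose $j$ independent rows of its matrix, and a set $J$ of $j$ columns whose minor has maximal absolute value. By Cramer's rule, the level sets of $Z$ in $\Omega$ are those of $x_J+Ax_{J^c}$, where all entries of $A$ lie in $[-1,1]$. This expression ranges over a cube of side at most $d$. For each of its values, the points of $G\cap\Omega$ have their coordinates $x_{J^c}$ in a cube of side $s$. Therefore
$$\operatorname{vol}(G\cap\Omega)\le d^js^{d-j}\le s^{d-2S}.$$
Summing over the patterns and taking logarithms gives
$$S\big(T\log(2p+1)+2\log(1/s)\big)\ge d\log(1/s)-\log2\ge\tfrac12mT\log(1/s).$$
The claim follows because $\log(1/s)\ge\frac14\log(1/\epsilon)$. $\square$

In the maximum norm, the encoding dimension must in general grow linearly with the input length [4](Theorem 7). In probability, the size needed for this task grows linearly only up to length about $\log(1/\epsilon)$.

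## 5 Optimality for the standard sigmoidal activation

Sigmoidal networks have no linear pieces. We approximate them by polynomials on small cubes, in the spirit of Yomdin [15], and replace line segments by trajectories of vector fields. This requires two lemmas. The first rests on a comparison of a polynomial with its derivatives, similar to the one used by Kane [8].

**Lemma 8** *Let $J$ real polynomials in $j$ variables of degree at most $d$ be given, and let $0<\theta<1$. Divide $[0,1]^j$ into $K^j$ equal cubes, where $K\ge64Jj^2(d+1)^{j+2}/\theta$. All but a fraction $\theta$ of the cubes contain a point $x_0$ such that each of the polynomials $\pi$ satisfies*
$$|\pi(x)-\pi(x_0)|\le|\pi(x_0)|/3\qquad\text{for all }x\in\mathbb C^j\text{ with }|x-x_0|\le8/K .$$

**Proof:** Put $M=K/(32j)$. For a nonzero polynomial in one variable, $|\pi'|>M|\pi|$ can hold only within distance $d/M$ of a complex root. In $j$ variables, the subset of the unit cube where $|\partial_i\pi|>M|\pi|$ therefore has volume at most $2d^2/M$.

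Apply this to all directions and to all partial derivatives of the given polynomials. Outside a set of volume $\theta$ we obtain $|\partial^\alpha\pi(x_0)|\le M^{\|\alpha\|_1}|\pi(x_0)|$ for all $\alpha$. Taylor's formula bounds the difference in the statement by $(e^{1/4}-1)|\pi(x_0)|$. $\square$

For a cube $U$, let $5U$ denote the concentric cube with five times its side.

**Lemma 9** *Let $j\ge l$, let $F:\mathbb R^j\to\mathbb R^l$ be polynomial of degree at most $d$, and let $\eta>0$ and $0<\theta<1$. There is an integer $K\le C(j,l,\theta)(d+1)^{j+2}$, independent of $F$ and $\eta$, such that all but a fraction $\theta$ of the $K^j$ cubes $U$ satisfy one of the following.*

*(a) $j=l$ and $|\det F'|\ge\eta^l/2$ on $U$.*

*(b) There are an index $i$ and a real analytic vector field whose flow $\Phi_t(x)$ is holomorphic for $x\in5U$ and complex $|t|\le2/K$, with*
$$\Phi_t(x)_i=x_i+t,\qquad|F(\Phi_t(x))-F(x)|\le\eta .$$
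*For real $|t|\le1/K$, the map $\Phi_t$ sends $U$ into $5U$ and $5U$ into $[0,1]^j$, and its Jacobian determinant lies in $[1/2,2]$.*

*Suppose moreover that $j>l$, and that $Y\subset[0,1]^j$ is a measurable set on which $|F(x)-F(x')|\le2\eta$ implies $|x-x'|\le s'$, where $s'>0$. Then $\operatorname{vol}Y\le\theta+4\cdot5^jKs'$.*

**Proof:** Consider the list of functions $F_1/\eta,\dots,F_l/\eta,x_1,\dots,x_j$. For each selection $I$ of $j$ of them, let $\Delta_I$ be its Jacobian determinant. Apply Lemma 8 with $\theta/2$ to these determinants. Also discard the cubes with $9U\not\subset[0,1]^j$, a fraction of at most $8j/K\le\theta/2$.

In a remaining cube, choose $I$ such that $|\Delta_I(x_0)|$ is maximal. The maximum is at least $1$. If $I$ contains no coordinate function, then (a) holds.

Otherwise let $x_i\in I$. Define a vector field by requiring that the derivative of $x_i$ along it is $1$ and that those of the other members of $I$ are $0$. By Cramer's rule, the derivative of any function in the list is $0$ or $\pm\Delta_{I'}/\Delta_I$ for some $I'$. Its modulus is at most $2$ on the complex neighborhood from Lemma 8.

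Thus trajectories have speed at most $2$. Those starting in $5U$ stay within $7/K$ of $x_0$ for $|t|\le2/K$, and $F$ changes by at most $4\eta/K\le\eta$ along them. The flow translates the functions in $I$, so its Jacobian determinant is $\Delta_I(x)/\Delta_I(\Phi_t(x))$. This proves (b).

If $j>l$, only (b) occurs. The sets $\Phi_t(Y\cap U)$ for $t\in2s'\mathbb Z\cap[0,1/K]$ are then disjoint. Indeed, a common point of two of them would give $x,x'\in Y$ with $|F(x)-F(x')|\le2\eta$ and $|x_i-x_i'|\ge2s'$. There are at least $1/(2Ks')$ such sets. Each lies in $5U$ and has volume at least $\operatorname{vol}(Y\cap U)/2$. Summation over $U$ proves the last claim. $\square$

We say that $h$ has **precision** $\tau$ if $|h(z)-h(z')|\le\epsilon$ for all $z,z'\in[0,1]^l$ with $|z-z'|\le\tau$.

**Theorem 10** *Fix $m,l,D$, and $\kappa\ge7$. For every sufficiently large $T$ there is a constant $C$ such that the following holds for all sufficiently small $\epsilon$. Consider networks of type $(l,D)$ whose recursive part has activation $\operatorname{sgd}$ and weights of absolute value at most $\epsilon^{-\kappa}$.*

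1. *If such a network solves the task $(T,\epsilon)$ and $h$ has precision $\tau\in(0,\epsilon]$, then*
$$N\ge\epsilon^{-1/(aD)}\big(\log(1/\tau)\big)^{-C}.$$
2. *Some such network solves the task with precision $\epsilon^C$ and $N\le C\epsilon^{-1/(aD)}$.*

**Proof:** We follow the plan of Theorem 6. Cubes of type (b) take the place of free points.

Put $\omega=\log(1/\tau)$ and $\theta=5^{-k}/28$. The letter $C$ denotes varying constants which depend only on $m,l,D,\kappa$, and $T$. We may assume $N\le1/\epsilon$.

Let $\Gamma(z,w)$ be the context reached from $z$ after the $a$ entries $w\in[0,1]^k$. Each layer amplifies errors by at most $\epsilon^{-\kappa-2}$. Hence there is $\Lambda=\epsilon^{-\kappa'}$, with $\kappa'$ independent of $T$, with the following property. Errors of size at most $\beta$ in $z$ and in the neuron outputs change all weighted sums and outputs during these $a$ steps by at most $\Lambda\beta$.

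In the same way, the last $T$ steps amplify errors by at most $\epsilon^{-C}$. With $\tau_0=\tau\epsilon^C$, Lemma 5 gives
$$x,x'\in G,\quad|Z(x)-Z(x')|\le\tau_0\quad\Longrightarrow\quad|x-x'|\le s.\tag{1}$$
Put $\eta=1/(8\Lambda)$ and $\tau_1=\tau_0/(20\Lambda)$. Then $\tau_1\le\eta$ and $\log(1/\tau_1)\le C\omega$.

*Polynomial approximation.* We claim that there are $d\le\omega^C$ and $\rho\ge N^{-aD}\omega^{-C}$ with the following property. For every $\bar z\in\mathbb R^l$, all but a fraction $\theta$ of the cubes $W$ in the subdivision of $[0,1]^k$ with side $\rho$ admit a polynomial $\hat\Gamma$ of degree at most $d$ such that
$$|\Gamma(z,w)-\hat\Gamma(z,w)|\le\tau_1\qquad\text{for }|z-\bar z|\le2\eta,\ w\in W.\tag{2}$$

Let $\beta=\tau_1/\Lambda$ and $A=1+\log(1/\beta)$. Up to an error $\beta$, the function $\operatorname{sgd}$ equals $0$ on $(-\infty,1-A]$, equals $1$ on $[A-1,\infty)$, and equals a polynomial of degree $O(A^2)$ on $[-A-1,A+1]$.

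The last fact follows from Bernstein's theorem [14](Theorem 8.2): a function which is holomorphic and bounded by $M_0$ in the ellipse with foci $\pm1$ and semiaxis sum $r>1$ is approximated on $[-1,1]$ in degree $j$ with error at most $2M_0r^{-j}/(r-1)$. Since $\operatorname{sgd}$ is holomorphic and bounded on the strip $|\operatorname{Im}x|\le1$, we can take $r=1+1/(A+1)$ after rescaling.

Set $z=\bar z$ and go through the $a(D+1)$ layers. Suppose that on the current cube all earlier neurons have been replaced by polynomials. The weighted sums of the next layer are then polynomials in $w$ of degree at most $\omega^C$. Apply Lemma 8 on the rescaled cube to these sums plus and minus $A$, with exceptional fraction $\theta/(a(D+1))$. This divides the side by a fixed integer, which is at most $N\omega^C$ for a hidden layer and at most $\omega^C$ for an output layer. On each retained cube, every sum stays in one of the three intervals determined by $\pm A$. Replace each activation by the corresponding polynomial.

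The resulting polynomial network $\hat\Gamma$ is also valid for $|z-\bar z|\le2\eta$. Indeed, if all earlier replacements err by at most $\beta$, a weighted sum differs from its value at $\bar z$ by at most $2\Lambda\beta+2\Lambda\eta\le1$. So the next replacement also errs by at most $\beta$. This proves (2). We may assume $d\le1/\epsilon$, since otherwise the asserted lower bound is trivial.

Now write $x=(\xi,u,w)$ as in Theorem 6, fix $\xi$, and put
$$\psi(u)=\operatorname{vol}\{w:(\xi,u,w)\in G\}.$$
Apply (2) to the block $u$ with $\bar z=Z(\xi)$. On each retained cube $W'$ we obtain a polynomial $F$ with $|F(u)-Z(\xi,u)|\le\tau_1$. Rescale $W'$ to the unit cube and apply Lemma 9. Up to volume $2\theta$, the blocks $u$ are now covered by cubes $U$ of type (a) or (b). Their side in the original coordinates is $\rho'=\rho/K\ge N^{-aD}\omega^{-C}$.

*Cubes of type (a).* For fixed $w$, let $E_\xi\subset[-1,2]^l$ be the closed $\tau_1$-neighborhood of $\{Z(\xi,u):(\xi,u,w)\in G\}$. Since $2\Lambda\tau_1\le\tau_0$, it follows from (1) that $E_\xi$ and $E_{\xi'}$ intersect only if $|\xi-\xi'|\le s$. Hence
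$$\int\operatorname{vol}E_\xi\,d\xi\le3^ls^{m(T-2a)} .$$
Type (a) occurs only if $k=l$. By Bézout's theorem, every point then has at most $d^l$ nonsingular preimages under $F$. By change of variables, the $u$ in cubes of type (a) with $(\xi,u,w)\in G$ occupy at most the fraction $2(d/\eta)^l\operatorname{vol}E_\xi$ of each $W'$. Their total contribution to $\operatorname{vol}G$ is at most
$$2(3d/\eta)^ls^{m(T-2a)}.$$
This is less than $\theta$ for small $\epsilon$, provided that $m(T-2a)>l(\kappa'+1)$.

*Cubes of type (b).* Scale space and time of the flow back by the factor $\rho$, and fix $u\in5U$. The function $t\mapsto F(\Phi_t(u))$ is holomorphic for $|t|\le2\rho'$ and stays within $\eta$ of $\bar z=F(u)$. By Cauchy's estimates, a Taylor polynomial $\zeta$ of degree at most $C\omega$ approximates it within $\tau_1$ on $[0,\rho']$. On this interval,
$$|\zeta(t)-\bar z|\le2\eta,\qquad|\zeta(t)-Z(\xi,\Phi_t(u))|\le2\tau_1 .$$

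Apply (2) to the block $w$ with this $\bar z$. On each retained box $[0,\rho']\times W$, the polynomial $\hat\Gamma(\zeta(t),w)$ differs from $Z(\xi,\Phi_t(u),w)$ by at most $(2\Lambda+1)\tau_1\le\tau_0/4$. It has $k+1>l$ variables and degree at most $\omega^C$.

Suppose that $(t,w)$ and $(t',w')$ yield points of $G$ and that the values of the polynomial differ by at most $\tau_0/2$. Then (1) gives $|w-w'|\le s$. It also gives $|t-t'|\le s$, because one coordinate of $\Phi_t(u)$ moves with unit speed. We rescale the box and apply the last part of Lemma 9 with $\tau_0/4$ in place of $\eta$ and with $s'=s/\rho'$. Including the discarded boxes, we obtain
$$\frac1{\rho'}\int_0^{\rho'}\psi(\Phi_t(u))\,dt\le\theta':=2\theta+\omega^C\epsilon N^{aD}.$$

For every $t\in[0,\rho']$ we have $U\subset\Phi_t(5U)$, and hence $\int_U\psi\le2\int_{5U}\psi\circ\Phi_t$. Averaging over $t$ gives $\int_U\psi\le2\cdot5^k\theta'\operatorname{vol}U$. Altogether,
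$$\tfrac12\le\operatorname{vol}G\le3\theta+2\cdot5^k\theta'\le\tfrac14+\omega^C\epsilon N^{aD}.$$
This proves the first assertion.

*The upper bound.* Apply the construction of Theorem 3 to $f_T$, with $X$ the whole cube. Then $Q$ is of order $1/\epsilon$ and $\gamma$ is of order $1/Q$. Take $x_0=0$ and $\lambda=Q^2$. Use $\nu=Q^{-2}$ for the registers and $\nu=B^{-2DT}$ for the memory.

An identity neuron errs by $O(\nu^2)$, and a perceptron with margin $\gamma/2$ errs by $e^{-\Omega(Q)}$. An error in a register is amplified by at most $Q$ before the register is dropped. By induction, the registers err by $O(Q^{-3})$, the margins stay above $\gamma/2$, and the memory errs by $o(B^{-2DT})$.

A memory neuron feeds only the next memory neuron, so its factor $1/\nu$ cancels. All weights of $g$ are therefore $O(Q^6)$, which is below $\epsilon^{-\kappa}$.

The final contexts of different cells have distance at least $\epsilon^C$, so $h_0$ can be chosen with Lipschitz constant $\epsilon^{-C}$. Any $h$ within $\epsilon/4$ of $h_0$ on $[0,1]^l$ then has precision $\epsilon^{C+2}$. $\square$

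In particular, the exponent $1/(aD)$ remains exact if the feedforward part may read $\epsilon^{-o(1)}$ bits of the context.

## 6 Conclusion

Every measurable function on sequences can be approximated in probability with a recursive part whose size is logarithmic in the resolution. For fixed encoding dimension and depth, the size required for Lipschitz functions has the exponent $1/(D\lceil l/m\rceil)$, and further smoothness does not lower it. Hammer's construction thus has the best order for one context neuron and one hidden layer, while deeper networks or larger contexts give an exponential saving.

These bounds concern the recursive part. The feedforward part in Theorem 3 still represents a table of function values and may be very large. For the standard sigmoidal activation, we do not know whether the lower bound holds without restrictions on weights and precision. It also remains to find the optimal size when all weights are bounded by a constant.

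## References

[1] V. Abadie, C. Hutter, and H. Bölcskei, Recurrent neural networks approximate continuous functions, arXiv:2606.20325 (2026).

[2] B. Bailey and M. Telgarsky, Size-noise tradeoffs in generative networks, in: *Advances in Neural Information Processing Systems* 31 (2018).

[3] P.L. Bartlett, V. Maiorov, and R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, *Neural Computation* 10 (1998) 2159–2173.

[4] B. Hammer, On the approximation capability of recurrent neural networks, *Neurocomputing* 31 (2000) 107–123.

[5] K. Hornik, Some new results on neural network approximation, *Neural Networks* 6 (1993) 1069–1072.

[6] K. Hornik, M. Stinchcombe, and H. White, Multilayer feedforward networks are universal approximators, *Neural Networks* 2 (1989) 359–366.

[7] Y. Jiao, Y. Wang, and B. Yan, Approximation bounds for recurrent neural networks with application to regression, arXiv:2409.05577 (2024).

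[8] D.M. Kane, A small PRG for polynomial threshold functions of Gaussians, in: *52nd IEEE Symposium on Foundations of Computer Science* (2011).

[9] J. Schmidt-Hieber, The Kolmogorov–Arnold representation theorem revisited, *Neural Networks* 137 (2021) 119–126.

[10] H.T. Siegelmann and E.D. Sontag, On the computational power of neural nets, *Journal of Computer and System Sciences* 50 (1995) 132–150.

[11] C. Song, G. Hwang, J. Lee, and M. Kang, Minimal width for universal property of deep RNN, arXiv:2211.13866 (2022).

[12] E.D. Sontag, Neural nets as systems models and controllers, in: *7th Yale Workshop on Adaptive and Learning Systems* (1992) 73–79.

[13] M. Telgarsky, Benefits of depth in neural networks, in: *29th Conference on Learning Theory* (2016).

[14] L.N. Trefethen, *Approximation Theory and Approximation Practice* (SIAM, Philadelphia, 2013).

[15] Y. Yomdin, Volume growth and entropy, *Israel Journal of Mathematics* 57 (1987) 285–300.
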